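# Doubly exponential running time and EXPTIME-hardness for the projected Weiszfeld algorithm on a box

Claude

*Autonomous unpublished manuscript*

**Abstract**

The box-constrained Weber problem asks for the point of a box in $\mathbb R^n$ with the least weighted sum of distances to $m$ given vertices. Pilotta and Torres proposed to solve it by projecting each Weiszfeld iterate onto the box. Their analysis assumes that no iterate is a vertex, and it gives no rate.

We prove two lower bounds for this algorithm, in exact arithmetic and with the dimension as part of the input. First, even when no iterate is a vertex, reaching a fixed small relative error can take $2^{2^{\Omega(m)}}$ iterations, on integer data of length polynomial in $m$. Second, it is EXPTIME-hard to decide whether the iterates avoid the vertices, or whether they converge to the solution. Both results hold for all initial points in a set that contains the center of the box and fills any prescribed fraction $1-\delta$ of its volume. The relative error depends only on $\delta$.

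**Keywords:** Weber problem - box constraints - Weiszfeld algorithm - lower bounds

## 1 Introduction.

Consider distinct, non-collinear vertices $a_1,\dots,a_m\in\mathbb R^n$, positive weights $w_1,\dots,w_m$ and a box $[l,u]$. The box-constrained Weber problem is
$$\operatorname{argmin}\ f(x)=\sum_{j=1}^m w_j\|x-a_j\|\qquad\text{s.t.}\quad x\in[l,u].\tag{1}$$
Its solution $x^*$ is unique, because $f$ is strictly convex. Away from the vertices, put
$$F(x)=\sum_{j=1}^m\frac{w_ja_j}{\|x-a_j\|},\qquad A(x)=\sum_{j=1}^m\frac{w_j}{\|x-a_j\|},\qquad T(x)=\frac{F(x)}{A(x)},$$
and let $T(a_j)=a_j$. This is the map of Weiszfeld [2]. With $P$ the projection onto the box, Pilotta and Torres [1] proposed the iteration
$$x^{(k+1)}=P(T(x^{(k)})).\tag{2}$$
We use two of their results, for a point $x\in[l,u]$ that is not a vertex. If $P(T(x))\ne x$, then $f(P(T(x)))<f(x)$ [1, Theorem 4.1]. If $P(T(x))=x$, then $x=x^*$ [1, Theorem 4.5]. They assume throughout that the sequence (2) contains no vertex.

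This hypothesis has a long history in the unconstrained case. Kuhn [3] showed that it can fail and that it implies convergence. The size of the set of initial points where it fails was studied by Chandrasekaran and Tamir [4], Brimberg [5, 7] and Cánovas et al. [6]. Katz [8] determined the local rates of convergence. Beck and Sabach [9] proved an error bound of order $1/k$ from a specially chosen initial point. The method is known to be slow at times, and much better guarantees are available for other methods [10].

For convex constraints, Nguyen [11, Theorem 3.7] proved that the projected sequence converges to $x^*$ whenever it contains no vertex. Torres [12], following Vardi and Zhang [13], redefined the iteration at the vertices.

Two questions remain. Can the hypothesis be checked from the data? When it holds, is the algorithm efficient? In this paper we answer both negatively, for exact arithmetic and unrestricted dimension. For each rational $\delta\in(0,1/2]$ we find $\eta>0$ such that the following hold on a fraction $1-\delta$ of the initial points.

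- There are instances with at most $68\nu+277$ vertices, of length polynomial in $\nu$, on which (2) avoids the vertices and needs more than $2^{2^\nu}$ iterations to reach relative error $\eta$ (Theorem 4.1).
- It is EXPTIME-hard to decide whether (2) ends at $x^*$ or at a vertex of cost greater than $(1+\eta)f(x^*)$ (Theorem 4.2).

We know of no earlier doubly exponential lower bound or EXPTIME-hardness result for (2).

The construction borrows several ideas. The geometric repulsion from a non-optimal vertex is due to Kuhn [3]. The encoding of Turing machines by piecewise linear maps is that of Siegelmann and Sontag [14]. Šíma, Orponen and Antti-Poika [15] showed that symmetric analog networks are universal when driven by an external clock, and Šíma and Orponen [16] simulated polynomial space without an external clock. Our clock uses repeated folding, as in Telgarsky [17]. PSPACE-hardness results are known for the paths of the simplex method [18] and of online gradient descent [19].

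What is particular to (2) is the interplay between the box and the vertices. The projection produces exact zeros, so a computation can run at an extremely small scale. A vertex at a corner then turns the difference between zero and a tiny positive number into a constant difference of cost.

Section 2 builds the instances and Section 3 follows the sequence (2) on them. Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2 Some definitions.

We fix a rational $\delta\in(0,1/2]$. The positive part is written $(\cdot)_+$, and scalar functions act on vectors componentwise. All our boxes have $l=0$ and lie in the ball $\|x\|\le1/4$.

Most vertices come in opposite pairs that couple two coordinates.

**Definition 2.1** *A* link *of strength $\omega\neq0$ between coordinates $i\ne j$ consists of the two vertices $\pm(e_i+\operatorname{sgn}(\omega)e_j)$, each of weight $|\omega|$. Strength $0$ means no link. A* cubic link *of weight $\omega>0$ from $i$ to $j$ consists of the four vertices $\pm(7e_i+e_j)/5$ and $\pm(e_i-7e_j)/5$, each of weight $\omega$.*

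For $S=2+\|x\|^2$ and $|\alpha|\le 1/2$ let
$$\varphi(\alpha)=\varphi_x(\alpha)=(S-2\alpha)^{-1/2}-(S+2\alpha)^{-1/2}=2S^{-3/2}\alpha+5S^{-7/2}\alpha^3+\cdots.\tag{3}$$
The series has only odd powers, all with positive coefficients. Bounding $\varphi(\alpha)/\alpha$ by its values at the endpoints gives $\alpha/2\le\varphi(\alpha)\le\alpha$ on $[0,1/2]$.

**Remark 2.2** *Both kinds of link contribute only to the components $F_i$ and $F_j$ of $F$. Moreover:*

(a) *A link adds $|\omega|\varphi(x_j+\operatorname{sgn}(\omega)x_i)$ to $F_j$, and symmetrically to $F_i$. If $x_j=0$, it adds $\omega\varphi(x_i)$ to $F_j$.*

(b) *If $x_j=0$, a cubic link adds $\frac{336}{125}S^{-7/2}\omega x_i^3$ to $F_j$, with relative error at most an absolute constant times $x_i^2$.*

**Proof.** Two vertices $\pm a$ of weight $w$ with $\|a\|^2=2$ add $w\varphi(\langle a,x\rangle)a$ to $F$. This gives (a). In (b) the contribution is $\frac\omega5[\varphi(7x_i/5)-7\varphi(x_i/5)]$, and the linear terms cancel. ■

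Next we define a fixed instance on which (2) jumps from corner to corner.

**Definition 2.3** *Let $\gamma=\delta/100$ and $h_j=\gamma^{2j+1}$. The* frame *has coordinates $p=(p_0,\dots,p_7)$, box $\prod_j[0,h_j]$, and the following 34 vertices:*

- *$e_1$ with weight $\gamma^2$, and $-e_j$ with weight $\gamma^{2j}$ for $j\ne1$;*
- *links of strength $-1$ between $p_0$ and $p_j$, for $1\le j\le7$;*
- *links of strength $1$ between $p_{j-1}$ and $p_j$, for $2\le j\le 7$.*

*Its functions are written $f^\circ,F^\circ,A^\circ,T^\circ$. We put $c_0=0$ and $c_i=h_1e_1+\dots+h_ie_i$.*

**Remark 2.4** *On the box of the frame:*

(a) *$T^\circ_0(p)<0$. If $p_0\ge\delta h_0$, then $T_j^\circ(p)<0$ for all $j$.*

(b) *$T_j^\circ(c_i)>h_j$ for $1\le j\le i+1$, and $T^\circ_j(c_i)<0$ for $j\ge i+2$.*

(c) *$T^\circ_j(p)>h_j$ for $1\le j\le7$ and every $p$ in the segment $[c_6,c_7]$.*

**Proof.** We have $4/5\le A^\circ\le46$ and $F_0^\circ\le-4/5+7\gamma<0$. If $p_0\ge\delta h_0$ and $j\geq1$, then
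$$F_j^\circ\le2\gamma^2+4\gamma^3-(\delta\gamma-\gamma^3)/2<0.$$
Now let $p_0=0$. Every link adds a nonnegative amount to $F_j^\circ$ for $j\ge1$, so $F_1^\circ\ge4\gamma^2/5>46h_1$. If $j\ge2$ and $p_{j-1}=h_{j-1}$, then $F_j^\circ\ge\gamma^{2j-1}/2-4\gamma^{2j}/3>46h_j$. If $j\ge2$ and $p_{j-1}=\dots=p_7=0$, only the vertex $-e_j$ contributes, so $F_j^\circ<0$. ■

By compactness, these inequalities hold with a margin depending only on $\delta$. The frame sends $c_6$ to $c_7$, so by the descent property we can define $\eta>0$ through
$$f^\circ(c_6)=(1+2\eta)f^\circ(c_7).\tag{4}$$

The computation to be carried out is described as follows.

**Definition 2.5** *A* program *consists of $W\in\mathbb Z^{d\times d}$, $b\in\mathbb Z_{\ge0}^d$, $v\in\mathbb Z^d$ and an integer $\nu\ge1$. Its* size *$\sigma$ is $\nu$ plus the binary length of $(W,b,v)$. Its* value *is $\langle v,\xi_N\rangle$, where*
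$$N=3\cdot2^\nu-1,\qquad\xi_0=b,\qquad\xi_{j+1}=(W\xi_j)_+.$$

**Remark 2.6** *For each language in EXPTIME there is a polynomial-time map from words to programs such that the value is at least $1$ for words in the language and at most $-1$ for the others.*

**Proof.** We adapt [14]. Take a one-tape machine with symbols $0,1$ and blank $0$ that decides the language, suitably encoded, in exponential time. Let it stay forever in its accepting or rejecting state.

Encode each half $\beta_1\beta_2\dots$ of the tape by $\alpha=\sum2\beta_i3^{-i}\in[0,1]$. Its first symbol is $(3\alpha-1)_+-(3\alpha-2)_+$. Removing a first symbol $\beta$ gives $3\alpha-2\beta$, and prefixing $\beta$ gives $(\alpha+2\beta)/3$. A configuration consists of the constant $1$, the indicator vector of the state and the two tape numbers.

One step of the machine is a composition of four maps $\xi\mapsto(M\xi)_+$ with rational $M$. Each copies what is needed later, including the constant and the state.

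1. Compute the four positive parts that give the two first symbols.
2. For each triple of a state and two symbols, compute its indicator $I=(I_1+I_2+I_3-2)_+$ from the indicators of its entries.
3. For each triple, each new tape number is an affine function $\Phi$ of the old ones, with $\Phi\le3$ on $[0,1]^2$. Compute $(\Phi-3(1-I))_+$.
4. Sum over the triples to obtain the new configuration.

Arrange the four matrices in a block-cyclic matrix and clear denominators to obtain $W$. Let $b$ be an integral positive multiple of the initial configuration, placed in the first block. By homogeneity, the $\xi_j$ follow the computation up to positive factors. Let $v$ add the accepting indicators of the four blocks and subtract the rejecting ones. Finally, choose $\nu$ polynomial in the length of the word so that $N$ is at least four times the running time. The value is then a nonzero integer of the required sign. ■

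Links act symmetrically, whereas $W$ is arbitrary. A clock will impose a direction.

**Definition 2.7** *Let $t_0=\nu+2$, $t_1=t_0+N+1$ and $D=6\nu+14$. The* ideal clock *is*
$$\zeta(0)=(1,0,\dots,0),\qquad\zeta(t+1)=(B\zeta(t))_+,$$
*where $B$ is the following lower triangular integer matrix, indexed by $0,\dots,D$. First, $B_{00}=B_{10}=B_{11}=1$, so that $\zeta_0(t)=1$ and $\zeta_1(t)=t$. The other rows have zero diagonal and are given by the updates below, in which constants are multiples of $\zeta_0$ and $t$ stands for $\zeta_1$.*

- *For each $a\in\{0,1,2\}$ there are $\nu+1$ pairs of coordinates, with sums $H_1,\dots,H_{\nu+1}$. The first pair is updated to $(\pm[2(t-a)-3(2^\nu-1)])_+$, and pair $j+1$ to $(\pm[H_j-3\cdot2^{\nu-j}])_+$. One more coordinate, of index $g_a$, is updated to $(2H_{\nu+1}-1)_+$.*
- *A coordinate of index $g_3$ is updated to $(2(t_1-t)-3)_+$.*
- *Two coordinates $U,V$ are updated to $(t-t_0+3)_+$ and $(t-t_0+2)_+$. The last coordinate, of index $D$, is updated to $(2U-4V-1)_+$.*

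**Remark 2.8** *For $i\in\{g_0,g_1,g_2,g_3,D\}$, the number $(B\zeta(t))_i$ is always an odd integer. We have $\zeta_D(t)>0$ if and only if $t=t_0$. For $t\ge t_0$:*

(a) *for $a\le2$, $\zeta_{g_a}(t)=0$ if and only if $t<t_1$ and $t-t_0\equiv a\pmod 3$;*

(b) *$\zeta_{g_3}(t)=0$ if and only if $t\ge t_1$.*

**Proof.** The parity is clear from the updates. The sum of a pair is an absolute value, so for $t\geq t_0$,
$$H_{\nu+1}(t-1)=\Big|\cdots\big||\alpha|-3\cdot2^{\nu-1}\big|\cdots-3\Big|,\qquad\alpha=2(t-t_0-a)-3(2^\nu-1).$$
This vanishes exactly when $\alpha=3(\pm2^{\nu-1}\pm\dots\pm1)$, that is, when $t-t_0-a\in\{0,3,\dots,3(2^\nu-1)\}$. This proves (a). The rest follows from the formulas, valid for $t\ge1$,
$$\zeta_{g_3}(t)=(2(t_1-t)-1)_+,\qquad\zeta_D(t)=\big(2(t-t_0+1)_+-4(t-t_0)_+-1\big)_+.\qquad■$$

We can now assemble the instance. Put $R_i=F^\circ_{i+1}(c_i)>0$ for $i=0,3,6$, and $\kappa=\frac{336}{125}2^{-7/2}$. These are fixed algebraic numbers. Given a small $\varepsilon>0$, "$\approx X$" denotes a rational approximation of $X$ with relative error at most $\varepsilon$, computed in time polynomial in $\log(1/\varepsilon)$.

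**Definition 2.9** *The instance associated with a program has coordinates $x=(p,q)$. Here $p$ ranges over the box of the frame, and each* small coordinate *$q_j$ ranges over $[0,\tau]$, with $\tau=\varepsilon^{2\nu+1}$. The small coordinates are a chain $s_1,\dots,s_{\nu+3}$, a clock $z_0,\dots,z_D$, three registers $y^0,y^1,y^2\in\mathbb R^d$ and an output $o$. We also write $s_{\nu+4}=z_0$, and identify $c_i$ with $(c_i,0)$. The vertices are:*

1. *Those of the frame, padded with zeros.*
2. *Three* stations *$c_0,c_3,c_6$, where $c_i$ has weight $\approx R_i\varepsilon^2$.*
3. *Links between $p_0$ and every small coordinate. The strength is $\varepsilon$ for $s_1$, $-\varepsilon$ for $z_0$ and $z_1$, and $-\varepsilon^2$ for the others.*
4. *Links of strength $-\varepsilon^2$ between $p_2$ and each of $s_1,\dots,s_{\nu+3}$, between $p_5$ and each clock or register coordinate, and between $p_7$ and $o$.*
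5. *Cubic links from $s_k$ to $s_{k+1}$, of weight $\approx\varepsilon R_0/\kappa$ for $k\le\nu$, and of weight $\varepsilon^2$ for $\nu<k\le\nu+3$.*
6. *Links of strength $\varepsilon^{1+i-j}B_{ij}$ between $z_j$ and $z_i$, for $j<i$.*
7. *Links of strength $\varepsilon^2W_{ji}$ between $y^a_i$ and $y^{a+1}_j$ (superscripts modulo 3), of strength $\varepsilon^2b_j$ between $z_D$ and $y_j^0$, and of strength $\varepsilon^2v_j$ between $y^2_j$ and $o$.*
8. *Links of strength $-\varepsilon^2$ between $z_{g_a}$ and each $y^a_j$ for $a\le 2$, and between $z_{g_3}$ and $o$. We call the $z_{g_a}$* gates.

*The set of initial points is $\Omega_\delta=\{x\in[l,u]:p_0\ge\delta h_0\}$.*

The vertices are distinct and not collinear, and only the stations lie in the box. The set $\Omega_\delta$ contains the center of the box and has relative volume $1-\delta$.

**Convention.** From now on, $O(X)$ is a quantity of absolute value at most $2^{\pi(\sigma)}X$, where the polynomial $\pi$ depends only on $\delta$. In particular, $\pi$ does not depend on $\varepsilon$, on the point or on the iteration number. Likewise, $\Theta(X)$ lies between $2^{-\pi(\sigma)}X$ and $2^{\pi(\sigma)}X$. Thus $N=O(1)$.

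The proofs impose finitely many requirements of the form $O(\varepsilon)<1$. All of them hold for $\varepsilon=2^{-\pi_0(\sigma)}$ with a large enough polynomial $\pi_0$, which we fix. The instance is then computable in time polynomial in $\sigma$. Dilating the space and scaling the weights makes its data integral, and changes neither the behavior of (2) nor the ratios of costs.

## 3 Properties.

The sequence will pass near each station. Near $c_0$ it creates a very small number, which keeps it near $c_3$ for exponentially many iterations. During that time it runs the program. The output becomes its distance from $c_6$.

We write $x^+=(p^+,q^+)=P(T(x))$ and denote by $T_p$ the frame part of $T$.

**Remark 3.1** *Let $x\in[l,u]$ not be a vertex.*

(a) *If $1/\|x-c\|=O(1/\varepsilon)$ for each station $c$, then $A(x)=A^\circ(p)+O(\varepsilon)$ and $T_p(x)=T^\circ(p)+O(\varepsilon)$.*

(b) *If $p_0=0$, then $F_j(x)\le O(\varepsilon)\|q\|_\infty$ for each small coordinate $j$. Hence $q_j^+=(F_j(x))_+/A(x)$ and $\|q^+\|_\infty\le\|q\|_\infty$.*

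(c) *Suppose a small coordinate $j$ has a negative link to a frame coordinate with $p_i\ge\delta h_i$. If $j$ is not $s_1$, or if $p_0=0$, then $F_j(x)<0$, so $q_j^+=0$.*

**Proof.** The vertices in items 3–8 have total weight $O(\varepsilon)$ and are at distance at least $1$ from the box. The stations have weight $O(\varepsilon^2)$, and $\|q\|=O(\varepsilon)$. This gives (a).

Only items 3–8 contribute to a small component $F_j$. A negative link, or a link to a vanishing coordinate, adds at most $|\omega|q_j$ to it. Since $A\ge4/5$, (b) follows.

In (c), the given link adds at most $-\varepsilon^2(\delta h_i-\tau)/2$. The others add at most $O(\varepsilon\tau)=O(\varepsilon^4)$. ■

Let $c$ be a station of weight $w$, and let $T',A'$ be the functions of the instance with $c$ deleted. For a point $x$ of the box that is not a vertex, with $r=\|x-c\|$,
$$T(x)=c+\theta\,(T'(x)-c),\qquad\theta=\frac{rA'(x)}{w+rA'(x)}.\tag{5}$$
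Away from the other two stations, $T'$ and $A'$ satisfy the estimates of Remark 3.1(a).

Near a station, each iteration multiplies $r$ by about $\varepsilon^{-2}$. If $r$ starts near an odd power of $\varepsilon$, it skips the transitional scale $\varepsilon^2$, and the exit can be described exactly.

**Proposition 3.2** *Let $i\in\{0,3\}$ and $x^{(k)}=(c_i,q)$, with $r_0=\|q\|=\Theta(\varepsilon^{2E+1})$ for an integer $1\le E=O(1)$. Put $r_t=\|x^{(k+t)}-c_i\|$. Then:*

(a) *For $0\le t\le E$, $p^{(k+t)}-c_i$ is a multiple of $e_{i+1}$, and $r_t=r_0\varepsilon^{-2t}(1+O(\varepsilon))$.*

(b) *For $0\le t<E$, $A(x^{(k+t)})=R_i\varepsilon^2r_t^{-1}(1+O(\varepsilon))$.*

(c) *$p^{(k+E+j)}=c_{i+j}$ for $j=1,2,3$.*

**Proof.** Consider $x$ with $p_0=0$ whose distance $r$ from $c_i$ satisfies
$$0<r\le2r_0\varepsilon^{-2(E-1)}=O(\varepsilon^3).$$
The station dominates $A$, so $A(x)=R_i\varepsilon^2r^{-1}(1+O(\varepsilon))$. In (5) we have
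$$T'_p(x)=T^\circ(c_i)+O(\varepsilon),\qquad\theta=\frac{rA^\circ(c_i)}{R_i\varepsilon^2}(1+O(\varepsilon)).$$
By Remark 2.4, the projection returns every frame coordinate other than $p_{i+1}$ to its value at $c_i$. Since $A^\circ(c_i)T^\circ_{i+1}(c_i)=R_i$, we get $p^+_{i+1}=r\varepsilon^{-2}(1+O(\varepsilon))$. Remark 3.1(b) gives $\|q^+\|=O(\varepsilon)r\varepsilon^{-2}$.

Therefore $r^+=r\varepsilon^{-2}(1+O(\varepsilon))$, uniformly in $x$. As $(1+O(\varepsilon))^E=1+O(\varepsilon)$, induction proves (a) and (b).

Finally, $r_E=\Theta(\varepsilon)$. Three applications of Remarks 3.1(a) and 2.4 give (c). ■

**Proposition 3.3** *All $x^{(0)}\in\Omega_\delta$ give the same $x^{(1)}$. At $x^{(\nu+4)}$ we have $p=c_3$, and the only nonzero small coordinate is $z_0=\Theta(\varepsilon^{2E+1})$, for an integer $E$ with $3^{\nu+3}\le E=O(1)$.*

**Proof.** Remarks 2.4(a) and 3.1(a),(c) show that every coordinate of $x^{(1)}$ other than $s_1$ vanishes. Also $F_{s_1}(x^{(0)})\ge\varepsilon\delta h_0/2-O(\varepsilon^2)$, so $s_1^{(1)}=\tau$.

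Apply Proposition 3.2 at $c_0$, with $k=1$ and with $\nu$ in place of $E$. Only the frame coordinate $p_1$ can be nonzero up to iteration $\nu+2$. Then $p^{(\nu+3)}=c_2$ and $p^{(\nu+4)}=c_3$.

A small coordinate stays zero if it and all the coordinates linked to it are zero. By induction, for $k\le\nu+4$, only $s_1,\dots,s_k$ can be nonzero among the small coordinates of $x^{(k)}$. Put $u_k=s_k^{(k)}$. The only contribution to $F_{s_{k+1}}(x^{(k)})$ comes from the cubic link from $s_k$.

For $k\le\nu$, we have $S=2+O(\varepsilon)$ and
$$1/A(x^{(k)})=\varepsilon^{2(\nu-k)+1}R_0^{-1}(1+O(\varepsilon)).$$
For the next three values of $k$, we have $A(x^{(k)})=\Theta(1)$. Remark 2.2(b) now gives
$$u_{k+1}=\begin{cases}\varepsilon^{2(\nu-k+1)}u_k^3\,(1+O(\varepsilon)),&1\le k\le\nu,\\ \Theta(\varepsilon^2)\,u_k^3,&\nu<k\le\nu+3.\end{cases}$$

Define $n_1=2\nu+1$ and $n_{k+1}=3n_k+2\max\{\nu-k+1,1\}$. In each of the first $\nu$ steps, $\log(u_k/\varepsilon^{n_k})$ is tripled and changed by $O(\varepsilon)$. It starts at $0$, so after these steps it is $O(3^\nu\varepsilon)=O(\varepsilon)$. Three more steps give $u_{\nu+4}=\Theta(\varepsilon^{n_{\nu+4}})$.

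Every $n_k$ is odd, and $3^{\nu+4}\le n_{\nu+4}\le3^{\nu+3}(3\nu+1)$. We take $E=(n_{\nu+4}-1)/2$. In the last step $p_2=h_2$, so $s_1,\dots,s_{\nu+3}$ become zero by Remark 3.1(c). ■

We keep this value of $E$ and write $x(t)=x^{(\nu+4+t)}$. Note that $E\ge t_1\ge N+2$. Proposition 3.2 at $c_3$ and Remark 3.1(c) give
$$p_0=p_5=p_7=0,\qquad p_2=h_2,\qquad s_1=\dots=s_{\nu+3}=0\qquad(0\le t\le E+1),\tag{6}$$
followed by $p(E+2)=c_5$ and $p(E+3)=c_6$. During this period the clock follows the ideal one.

**Proposition 3.4** *For $0\le t\le E+2$ and $i\in\{g_0,\dots,g_3,D\}$, we have $z_i(t)=0$ if and only if $\zeta_i(t)=0$. If a gate is positive at a time $t\le E+1$, then the register or output linked to it is zero at time $t+1$.*

**Proof.** Let $\chi_t=\varphi'_{x(t)}(0)$, $\lambda_0=z_0(0)$ and $\lambda_{t+1}=\varepsilon\chi_t\lambda_t/A(x(t))$. Define a vector $Z(t)$ by $Z_i=z_i/(\varepsilon^i\lambda_t)$ for the clock, and by $Z_j=q_j/(\varepsilon^D\lambda_t)$ for the registers and the output. Extend $B$ and $\zeta$ by zeros to these additional indices.

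For a clock coordinate and $t\le E+1$,
$$Z_i(t+1)=(G_i)_+,\qquad G_i=\frac{F_{z_i}(x(t))}{\varepsilon^{i+1}\chi_t\lambda_t}.$$
By (6), every argument $\alpha$ of $\varphi$ in $F_{z_i}$ is $O(\tau)$, so $\varphi(\alpha)=\chi_t\alpha(1+O(\varepsilon))$. The contributions to $G_i$ are as follows.

- The link with $z_j$, $j<i$, gives $(B_{ij}Z_j+\varepsilon^{i-j}|B_{ij}|Z_i)(1+O(\varepsilon))$.
- For $i=0,1$, the link with $p_0$ gives $Z_i(1+O(\varepsilon))$.
- The link with $z_j$, $j>i$, gives $O(\varepsilon^{j-i})\|Z\|_\infty$.
- Every other link, including the cubic one, has weight $O(\varepsilon^2)$. Its other end is zero or at most $\varepsilon^D\lambda_t\|Z\|_\infty$. It gives $O(\varepsilon)\|Z\|_\infty$.

Thus $G_i=(BZ)_i+O(\varepsilon)\|Z\|_\infty$.

For a register or output coordinate $j$, the link with its gate adds at most $\varepsilon^2q_j$ to $F_j$. The other links add $O(\varepsilon^{D+2})\lambda_t\|Z\|_\infty$. Hence $Z_j(t+1)=O(\varepsilon)\|Z(t)\|_\infty$. Altogether, for some $K=O(1)$,
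$$\|Z(t+1)-(BZ(t))_+\|_\infty\le K\varepsilon\|Z(t)\|_\infty.\tag{7}$$

Let $|B|$ be the entrywise absolute value of $B$, and let $C$ be its strictly lower triangular part. Then $|B|\le I+C$ and $C^{D+1}=0$, so
$$M:=\max_{0\le t\le E+2}\big\||B|^t\big\|_\infty\le\sum_{j=0}^D\big((E+2)\|C\|_\infty\big)^j=O(1).$$
In particular $\|\zeta(t)\|_\infty\le M$. The entrywise error $\Delta(t)=|Z(t)-\zeta(t)|$ starts at $0$, and (7) gives
$$\Delta(t+1)\le|B|\Delta(t)+K\varepsilon\|Z(t)\|_\infty\mathbf 1.$$
If all earlier errors are at most $1$, then $\|\Delta(t)\|_\infty\le(E+2)MK(M+1)\varepsilon$. By induction, $\|\Delta(t)\|_\infty=O(\varepsilon)$ for all $t\le E+2$.

Consequently $G_i=(B\zeta(t))_i+O(\varepsilon)$. For the five indices in the statement, the main term is an odd integer, so $G_i$ has its sign. This proves the first assertion.

A positive gate has $Z_{g_a}\ge1/2$ and $g_a<D$, so $z_{g_a}\ge\varepsilon^{D-1}\lambda_t/2$. A register or output coordinate $j$ linked to it is $O(\varepsilon^D)\lambda_t$. The link therefore adds at most $-\varepsilon^{D+1}\lambda_t/8$ to $F_j$, while the other links add $O(\varepsilon^{D+2})\lambda_t$. So $F_j<0$. ■

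Because the zeros are exact, the registers obey an exact recursion, which the approximation errors of the clock do not enter. For $0\le j\le N$ put
$$Y_j=y^{\,j\bmod3}(t_0+1+j),\qquad\varphi_j=\varphi_{x(t_0+1+j)},\qquad\mu_j=\frac{\varepsilon^2}{A(x(t_0+1+j))}.$$

**Proposition 3.5** *The vector $Y_0$ is a positive multiple of $b$, and*
$$Y_{j+1}=\mu_j\,(W\varphi_j(Y_j))_+,\qquad0\le j<N.\tag{8}$$
*At $x(E+3)$ we have $p=c_6$, and every small coordinate vanishes except possibly*
$$\bar o:=o(E+3)=\mu\,\langle v,\varphi_N(Y_N)\rangle_+,\qquad\text{for some }0<\mu\le1.\tag{9}$$
*No earlier iterate is a vertex.*

**Proof.** We use Remark 2.8, Proposition 3.4 and (6). For $t<t_0$ we have $z_D=0$, and the gates act only through negative links. So the registers and the output vanish up to time $t_0$.

At time $t_0$, the only vanishing gate is $z_{g_0}$, and $z_D>0$. By Remark 2.2(a), $Y_0=\varepsilon^2\varphi(z_D)b/A$.

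At time $t_0+1+j\le t_1$, both $z_D$ and $o$ vanish, and only register $j\bmod3$ can be nonzero. If $j<N$, the only vanishing gate is that of the next register. That register is zero, and so is everything linked to it except $Y_j$. Remark 2.2(a) gives (8). If $j=N$, the only vanishing gate is $z_{g_3}$. Since $N\equiv2\pmod3$, we obtain $o(t_1+1)=\mu_N\langle v,\varphi_N(Y_N)\rangle_+$.

For $t_1<t\le E+2$, the coordinates linked to $o$, namely $y^2$, $z_{g_3}$, $p_0$ and $p_7$, all vanish. Then $F_o=\Theta(\varepsilon^2)\varphi(o)$, so each step multiplies $o$ by a factor in $(0,1]$. At time $E+2$ we have $p=c_5$, and Remark 3.1(c) sends the other small coordinates to zero.

The last assertion follows from $p_0^{(0)}>0$ and Proposition 3.2(a),(c). ■

It remains to describe the behavior at the last station.

**Lemma 3.6** *The solution of (1) is $x^*=c_7$, and $f(x)>(1+\eta)f(x^*)$ for all $x\in[l,u]$ with $\|x-c_6\|\le\varepsilon$. Moreover:*

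(a) *If $\bar o=0$, the sequence stays at the vertex $c_6$ from $x(E+3)$ on.*

(b) *If $\bar o>0$, the sequence contains no vertex and reaches $x^*$ in finitely many steps. Also $\|x(E+3+k)-c_6\|\le\varepsilon^{-3k}\bar o$ for all $k\geq 0$.*

**Proof.** By Remarks 2.4 and 3.1(a),(c), every point with $p=c_7$ is mapped to $(c_7,0)$. This fixed point is not a vertex, so it is the solution. The cost inequality follows from (4), since $f(x)=f^\circ(p)+O(\varepsilon)$ on the box. Part (a) holds because $T(c_6)=c_6$.

For (b), let $p\in[c_6,c_7]$ and $r=\|x-c_6\|>0$. By (5) and Remark 2.4(a),(c), we have $p^+\in[c_6,c_7]$ and $p_7^+=\min\{h_7,\theta T_7'(x)\}$, where $T_7'(x)$ exceeds $h_7$ by a fixed margin.

If $r\le\varepsilon$, then $\theta\ge r/(2\varepsilon)$, so $p_7^+\ge2r$. If $r\ge\varepsilon$, then $\theta=1-O(\varepsilon)$, so $p_7^+=h_7$. The sequence therefore avoids $c_6$, reaches $p=c_7$ in finitely many steps, and then reaches $x^*$.

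Finally, $P$ is nonexpansive and fixes $c_6$. Hence $r^+\le\theta\|T'(x)-c_6\|=O(r\varepsilon^{-2})\le r\varepsilon^{-3}$. ■

## 4 Main results.

Recall that $\eta>0$ depends only on $\delta$. The first theorem uses a program whose linear part cancels, so that each step of (8) cubes the content of the register.

**Theorem 4.1** *Fix a rational $\delta\in(0,1/2]$. For every $\nu\ge1$ there is an instance of (1) with $n=7\nu+33$, $m\le68\nu+277$ and integer data of length polynomial in $\nu$, with the following property. For every $x^{(0)}$ in a sub-box of relative volume $1-\delta$ containing the center, the sequence (2) contains no vertex and converges to $x^*$, but*
$$f(x^{(k)})>(1+\eta)f(x^*)\qquad\text{for all }k\le2^{2^\nu}.$$
*The same holds, from these initial points, for every iteration that differs from (2) only at the vertices.*

**Proof.** Take the program
$$W=\begin{pmatrix}-2&1\\-4&2\end{pmatrix},\qquad b=\begin{pmatrix}1\\2\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix}.$$
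There are $7\nu+25$ small coordinates. In Definition 2.9, items 1–2 give 37 vertices, items 3–4 give $4(7\nu+25)$, item 5 gives $4(\nu+3)$, item 6 gives at most $6D$, and items 7–8 give 44. This yields the stated sizes.

Let $x^{(0)}\in\Omega_\delta$. By Proposition 3.5, $Y_j=\beta_j(1,2)^{\mathsf T}$, where $0<\beta_0\le\tau\le\varepsilon^3$ and
$$\beta_{j+1}=\mu_j\big(\varphi_j(2\beta_j)-2\varphi_j(\beta_j)\big).$$
By (3), the difference in parentheses is positive and $O(\beta_j^3)$. Since $\mu_j=O(\varepsilon^2)$, we get $0<\beta_{j+1}\le\beta_j^3$. Then (9) gives
$$0<\bar o\le\beta_N\le\varepsilon^{3^{N+1}}.$$

By Lemma 3.6(b), the sequence avoids the vertices and converges to $x^*$. It is still within $\varepsilon$ of $c_6$ at $3^N-1$ steps after $x(E+3)$, so its cost there exceeds $(1+\eta)f(x^*)$. By the descent property, so do all earlier costs. To finish, note that $3^N-1\ge2^{2^\nu}$. A change of the map at the vertices has no effect on this sequence. ■

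For the second theorem we show that (8) is accurate enough to run an arbitrary program.

**Theorem 4.2** *Fix a rational $\delta\in(0,1/2]$ and a language $\mathcal L$ in EXPTIME. From a word one can compute, in polynomial time, an instance of (1) with integer data and a sub-box of relative volume $1-\delta$ containing the center, such that for every $x^{(0)}$ in the sub-box:*

(a) *if the word is in $\mathcal L$, the sequence (2) contains no vertex and reaches $x^*$ in finitely many steps;*

(b) *otherwise, it ends at a vertex of cost greater than $(1+\eta)f(x^*)$.*

**Proof.** Use the program of Remark 2.6 and the sub-box $\Omega_\delta$. By (9) and Lemma 3.6, it suffices to show that $\langle v,\varphi_N(Y_N)\rangle$ has the sign of $\langle v,\xi_N\rangle$.

Remark 3.1(b) gives $\|Y_j\|_\infty\le z_0(0)=O(\varepsilon^{2E+1})$. By (3),
$$\varphi_j(Y_j)=\varphi_j'(0)\,J_jY_j,$$
where $J_j$ is diagonal and $\|J_j-I\|_\infty\le\varepsilon^E$. Hence $Y_j$ is a positive multiple of the vector $X_j$ defined by $X_0=b$ and $X_{j+1}=(WJ_jX_j)_+$.

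Put $\Gamma=\max\{1,\|W\|_\infty,\|b\|_\infty,\|v\|_1\}=O(1)$. Then $\|X_j\|_\infty\le\Gamma(2\Gamma)^j$, and
$$\|X_{j+1}-\xi_{j+1}\|_\infty\le\Gamma\|X_j-\xi_j\|_\infty+\Gamma\varepsilon^E\|X_j\|_\infty.$$
Induction gives $\|X_j-\xi_j\|_\infty\le\varepsilon^E\Gamma(2\Gamma)^j$. Since $\varepsilon\le1/(2\Gamma)$ and $E\ge N+2$,
$$|\langle v,J_NX_N\rangle-\langle v,\xi_N\rangle|\le\varepsilon^E\Gamma(2\Gamma)^{N+1}\le\tfrac12.$$
As $|\langle v,\xi_N\rangle|\ge1$, the signs agree. ■

**Corollary 4.3** *For integer data and unrestricted dimension, each of the following problems is EXPTIME-hard, and therefore has no polynomial-time algorithm:*

(a) *deciding whether (2), started at the center of the box, avoids the vertices;*

(b) *deciding whether it converges to $x^*$;*

(c) *for fixed rational $0<\delta<1/2$, distinguishing instances where the initial points that fail to converge to $x^*$ have relative volume at most $\delta$ from those where they have relative volume at least $1-\delta$.*

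**Proof.** Hardness is immediate from Theorem 4.2. The time hierarchy theorem gives P $\ne$ EXPTIME. ■

**Remark 4.4** *Problem (b) is decidable, so its hardness cannot be raised to undecidability.*

**Proof.** Whether a given feasible vertex is optimal can be decided in the theory of real closed fields. Compute the iterates exactly, as algebraic numbers. Stop when an iterate is a vertex, or when its cost is below that of every non-optimal feasible vertex. By the theorem of Nguyen quoted in Section 1, one of these events occurs.

In the first case, the sequence converges to $x^*$ exactly when that vertex is optimal. In the second, the descent property excludes all non-optimal vertices. The sequence then either lands on $x^*$ or converges to it by the same theorem. ■

## 5 Conclusions.

The analysis in [1] cannot be completed by a polynomial-time test for its hypothesis. Nor, when the hypothesis holds, can it be completed by an iteration bound that is polynomial or even singly exponential in the length of the data. Both obstructions occur at a fixed relative error. Neither is removed by starting at the center of the box or at a uniformly random point, and the bound on the number of iterations survives any change of the map at the vertices.

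The results have limits. The dimension grows, the weights and the sides of the box differ by exponential factors, three vertices lie at corners, and $\eta$ is very small. The iterates come closer to the vertices than standard floating-point numbers can resolve, so the statements concern exact arithmetic and we report no numerical experiments. We prove no matching upper bound, and the case of fixed dimension is left open.

Finally, our initial points cost more than the best feasible vertex. The lower bounds therefore do not apply to the initializations of [9] and [12], which start at or below that cost. They show how much can be lost when such a safeguard is omitted.

## References

[1] **E. A. Pilotta** and **G. A. Torres**, *A projected Weiszfeld's algorithm for the box-constrained Weber location problem*, Trabajos de Matemática, Serie A, 95/09, FaMAF, Universidad Nacional de Córdoba, 2009.

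[2] **E. Weiszfeld**, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Mathematical Journal 43, pp. 355–386, 1937.

[3] **H. W. Kuhn**, *A note on Fermat's problem*, Mathematical Programming 4, pp. 98–107, 1973.

[4] **R. Chandrasekaran** and **A. Tamir**, *Open questions concerning Weiszfeld's algorithm for the Fermat-Weber location problem*, Mathematical Programming 44, pp. 293–295, 1989.

[5] **J. Brimberg**, *The Fermat-Weber location problem revisited*, Mathematical Programming 71, pp. 71–76, 1995.

[6] **L. Cánovas**, **R. Cañavate** and **A. Marín**, *On the convergence of the Weiszfeld algorithm*, Mathematical Programming 93, pp. 327–330, 2002.

[7] **J. Brimberg**, *Further notes on convergence of the Weiszfeld algorithm*, Yugoslav Journal of Operations Research 13, pp. 199–206, 2003.

[8] **I. N. Katz**, *Local convergence in Fermat's problem*, Mathematical Programming 6, pp. 89–104, 1974.

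[9] **A. Beck** and **S. Sabach**, *Weiszfeld's method: old and new results*, Journal of Optimization Theory and Applications 164, pp. 1–40, 2015.

[10] **M. B. Cohen**, **Y. T. Lee**, **G. Miller**, **J. Pachocki** and **A. Sidford**, *Geometric median in nearly linear time*, arXiv:1606.05225, 2016.

[11] **S. D. Nguyen**, *Constrained Fermat-Torricelli-Weber problem in real Hilbert spaces*, arXiv:1806.04296, 2018.

[12] **G. A. Torres**, *A Weiszfeld-like algorithm for a Weber location problem constrained to a closed and convex set*, arXiv:1204.1087, 2012.

[13] **Y. Vardi** and **C.-H. Zhang**, *A modified Weiszfeld algorithm for the Fermat-Weber location problem*, Mathematical Programming 90, pp. 559–566, 2001.

[14] **H. T. Siegelmann** and **E. D. Sontag**, *Turing computability with neural nets*, Applied Mathematics Letters 4(6), pp. 77–80, 1991.

[15] **J. Šíma**, **P. Orponen** and **T. Antti-Poika**, *On the computational complexity of binary and analog symmetric Hopfield nets*, Neural Computation 12, 2000.

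[16] **J. Šíma** and **P. Orponen**, *Continuous-time symmetric Hopfield nets are computationally universal*, Neural Computation 15, 2003.

[17] **M. Telgarsky**, *Benefits of depth in neural networks*, Proceedings of COLT, 2016.

[18] **J. Fearnley** and **R. Savani**, *The complexity of the simplex method*, Proceedings of STOC, 2015.

[19] **V. Chatziafratis**, **T. Roughgarden** and **J. R. Wang**, *On the computational power of online gradient descent*, Proceedings of COLT, 2019.
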